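# Near-Optimal Adversarial Bandit Regret from Counts and Totals with Three or More Arms: A Random-Scale Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Language-model agents for bandit problems are often shown only a *summary* of their history: the number of pulls and the total reward of each arm. A summary forgets when each reward arrived and with what probability the arm was chosen. Standard adversarial bandit algorithms rely on this information. We show that, with $d\ge3$ arms, losing it costs at most a factor polynomial in $d$ and $\log T$. We construct one randomized policy, a function of the summary alone, whose expected regret is at most $\sqrt T\,(d\log T)^{O(1)}$ at every horizon $T$, against every oblivious sequence of rewards in $[0,1]$. Given $T$ and $S$, the construction also has expected regret $\sqrt{(S+1)T}\,(d\log T)^{O(1)}$ against arm sequences with $S$ switches. Up to the same factor, both bounds match the lower bounds for policies that see the whole history. The policy stores a small memory in the residues of its own pull counts and updates it on a randomly chosen time scale. The result concerns which policies exist, and we make no claim that training finds them.

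## 1 Introduction

A large language model (LLM) that makes repeated decisions must be shown its past in some form. A common choice for bandit problems is a table of pull counts and average rewards (Krishnamurthy et al., 2024; Nie et al., 2024). Park et al. (2025) instead post-train LLMs on the full dialogue. They observe that a dialogue lets the model use its earlier outputs, and they report that training on summary-type prompts can overfit. These observations leave open whether a summary also limits the regret that is achievable.

The same issue arises in their theory. In a simplified setting, their Theorem 1 shows that a trained linear attention layer implements Follow-the-Regularized-Leader, which has $O(\sqrt T)$ adversarial regret. This works because, under full information, the sum of past reward vectors is all that the algorithm needs. Under bandit feedback, algorithms such as EXP3 divide each reward by the probability with which it was sampled, and a sum of observations does not record these probabilities. This leads to our question: *Can a policy that sees only counts and totals attain the $\sqrt T$ rate in adversarial bandits?*

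Earlier evidence suggests that it cannot. Xu et al. (2021) state that any such policy with sublinear stochastic regret can be driven to linear regret by corrupting $o(T)$ rounds. The instances in their proof have two arms.

We show that with $d\ge3$ arms the answer is yes, for expected regret against an oblivious adversary and up to a factor $(d\log T)^{O(1)}$. There are two ideas.

First, three arms can hold a symbol in the residues of their counts while all three remain playable. This gives the policy a small memory, but every update of that memory wastes pulls.

Second, a policy that updates rarely can be exploited by rewards that oscillate at its reaction time. We therefore draw the reaction time at random. We design the policies so that an oscillation which hurts one time scale benefits the next faster scale almost twice as much. The gains and losses then telescope, even though fast and expensive scales are chosen very rarely.

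**Roadmap.** Section 2 defines the model. Section 3 builds the memory. Section 4 gives the policy and its guarantees. All proofs are in Appendices A–C.

### 1.1 Related Work

**Transformers as Online Learners.** Park et al. (2025) and Park and Ozdaglar (2026) study which online learning algorithms arise from training one attention layer. If each token is $(e_a,\ \text{reward}\cdot e_a)$ for the pulled arm $a$, a linear attention layer with constant scores computes the summary. Our policy is such a layer followed by an output map. That map is much more complicated than their softmax or projection.

**Adversarial Bandits.** Auer et al. (2002) give nearly optimal static and switching regret using importance-weighted estimates. They also prove that every policy has worst-case regret at least $\frac1{20}\min\{\sqrt{dT},T\}$. We borrow the optimistic estimates of their algorithm EXP3.P and the projected gradient update of Zinkevich (2003). The closest work on our policy class is Xu et al. (2021), whose theorem we do not use. We know of no earlier adversarial bound for this class within logarithmic factors of $\sqrt T$.

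**Learning with Limited Memory.** Xu and Zhao (2020) and Peng and Rubinstein (2023) limit the size of a memory that can be rewritten for free. Our policy has no memory apart from the summary. The idea of storing information through actions appears in Peshkin et al. (1999).

**Random Scales.** Feige et al. (2014) use a random time scale against an oblivious adversary to obtain regret $T/\mathrm{polylog}\,T$ in a different problem. Our telescoping is closer in spirit to the randomized multilevel estimators of Rhee and Glynn (2015).

## 2 Preliminaries

### 2.1 Decision-Making Environment

There are $d\ge3$ arms and $T\ge3$ rounds. Reward vectors $R_1,\dots,R_T\in[0,1]^d$ are fixed in advance. In round $t$, the agent pulls an arm $a_t$ and receives $R_t(a_t)$.

The *summary* is $(n_a,s_a)_{a\in[d]}$, where $n_a$ is the number of pulls of arm $a$ so far and $s_a$ is their total reward. A *summary policy* is a map from summaries to distributions over arms. Each action is drawn with fresh randomness, so the policy has no persistent random seed.

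We write $e_a$ for a standard basis vector. We write $x^+$ and $x^-$ for positive and negative parts, taken coordinatewise.

### 2.2 Performance Metric: Regret

For $0\le S<T$, define
$$
\mathrm{Regret}(T,S)=\max_{a^\star_1,\dots,a^\star_T}\ \sum_{t=1}^T R_t(a^\star_t)-\mathbb E\sum_{t=1}^T R_t(a_t),
$$
where the maximum is over arm sequences with at most $S$ switches. Ordinary regret is the case $S=0$. Applying the lower bound of Auer et al. (2002) independently on $S+1$ intervals shows that every policy has worst-case regret $\Omega(\sqrt{(S+1)T})$.

## 3 Meta Algorithm: A Notebook in the Pull Counts

Fix an odd integer $Q$ and let $M=3Q$. Divide time into *slots* of $M$ rounds. A *notebook* has $\lfloor d/3\rfloor$ cells, each holding a symbol in $\mathbb Z_Q$, initially $0$. In each slot, a *notebook policy* uses the slot index and the notebook to select one of two operations.

- **Play.** Select a distribution, draw an arm from it, and pull that arm $M$ times.
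- **Write.** Select an arm $a$ and a cell, and give the cell a new symbol. The law of this symbol may depend on the slot index, the notebook, and the value of $s_a$ at the start of the slot.

Writes are carried out by pulls. Cell $k$ is assigned the arms $(\alpha,\beta,\gamma)=(3k-2,3k-1,3k)$. The *lead arm* is $\alpha$, unless $a=\alpha$, in which case it is $\beta$. To add $u\in\{1,\dots,Q\}$ to the symbol, pull the lead arm $u$ times, then the other of $\alpha,\beta$ another $u$ times, and then $\gamma$ for the remaining $M-2u$ rounds.

**Lemma 1.** *For every notebook policy, there is a summary policy whose actions have the same law on every reward sequence.*

The proof is in Appendix A.

## 4 Instantiating the Notebook for Adversarial Bandits

### 4.1 Setup

The letter $C$ denotes a positive quantity bounded by a fixed power of $d$ and independent of all other parameters. It may change from line to line. Let $L$ be the least power of two that is at least $d^{c_0}\ln T$. We take the absolute constant $c_0$ large enough that $L\ge C\ln T$ for each of the finitely many $C$ below.

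The first $d+1$ slots are used for initialization. Number the next $N=\lfloor T/M\rfloor-d-1$ slots from $1$ to $N$. Let $r_t(a)\in[0,1]$ be the average reward of arm $a$ in slot $t$. By *slot reward* we mean reward divided by $M$.

A *scale* is a power of two $\lambda\in[L^{12},N/2]$. For a given scale, set
$$
b=L^4,\quad X=L^6,\quad Y=X+L^5,\quad Z=2X-L^5,\quad
\ell=\frac{\lambda}{X},\quad \eta=\frac{L^5}{\ell},\quad K=\Big\lfloor b\ln\frac1\eta\Big\rfloor .
$$

We need an integer version of projection onto a simplex. For $x\in\mathbb Z^d$ and an integer $V\ge1$, let $\theta$ be the largest integer with $\sum_a(x_a-\theta)^+\ge V$. The surplus over $V$ is smaller than the number of positive coordinates of $x-\theta\mathbf 1$. Subtract $1$ from that many of them, choosing by index, to obtain a vector $x'$ with $\sum_a (x'_a)^+=V$. Write $\mathrm{Level}_V(x)=(\theta,x')$.

### 4.2 The Policy at One Scale

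The policy keeps three integer vectors: *heights* $z$, *reserves* $y$, and *residuals* $\rho$. They satisfy
$$
z_a\ge-K,\qquad \sum_a z_a^+=Z,\qquad 0\le y\le z^+,\qquad \sum_a y_a=Y .
$$
The *anchor* $c$ is the first arm of greatest height. With $v(x)=\min\{1,e^{x/b}\}$, the sampling distribution $p$ is given by
$$
q=\frac{z^+-y}{Z-Y},\qquad w_a=q_a+\frac{v(z_a)}b,\qquad W=\sum_a w_a,\qquad p=\frac wW .
$$
Informally, $z^+$ and $y$ follow projected gradient ascent on two simplices, one about twice as large as the other. The policy plays their difference and adds a little exploration.

Time is divided into $B=\lfloor N/(\ell+3d)\rfloor$ blocks of $\ell+3d$ slots. A *reading* of arm $a$ in block $i$ is
$$
\Big\lfloor \frac{s_a/M+iL}{\ell\,w_a}\Big\rfloor \bmod b. \tag{1}
$$

> **Algorithm 1: the policy $\mathscr A_\lambda$.**
> Set $z=Ze_1$, $y=Ye_1$ and $\rho=0$. Read every arm with $i=0$. For blocks $i=1,\dots,B$:
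>
> 1. Play $p$ for $\ell$ slots.
> 2. Read every arm. Its *credit* $k_a\in\{0,\dots,b-1\}$ is its new reading minus its previous reading, modulo $b$.
> 3. Set $\rho_a\leftarrow\rho_a+k_a-k_c$ and $g_a=\rho_a+3d$. Call $a$ *due* if $|\rho_a|\ge b$.
> 4. If $i=B$, or some due arm has $z_a>-7b$, make a *full commit* of all arms:
>    - compute $(\theta,x)=\mathrm{Level}_Z(z+g)$ and $z'_a=\max\{x_a,-K\}$;
>    - put $\Delta=(z')^+-z^+$;
>    - compute $(\kappa,\tilde x)=\mathrm{Level}_Y(y+\Delta)$ and $y'=\tilde x^+$;
>    - replace $(z,y)$ by $(z',y')$.
>
>    Otherwise, make a *local commit* $z_a\leftarrow\max\{z_a+g_a,-K\}$ of each due arm.
> 5. For each committed arm, set $\rho_a=0$ and read it again with its new weight.
>
> Pull arm $1$ in any remaining rounds.

The invariants are preserved. Indeed, $|\rho_a|\le2b-2$ and $|g_a|\le3b$ always hold, so a local commit leaves a height of at most $-4b$. At a full commit, $\sum_a\Delta_a=0$ gives $\kappa\ge0$, and hence $y'\le(y+\Delta)^+\le(z')^+$.

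Algorithm 1 is a notebook policy. Each arm has a record holding $(z_a,y_a,\rho_a)$, its last reading, its credit, a pending copy of $(z_a,y_a,\rho_a)$, and a commit flag. Lines 2–5 take three passes of $d$ write slots, with one slot per record in each pass.

1. The first pass takes readings and stores credits.
2. The second computes the pending values and flags.
3. The third installs the pending values and rereads the committed arms. This is possible because $w_a$ depends only on the scale and the record of $a$.

The first initialization slot writes the scale, and the other $d$ create the records. Each cell holds at most five records, and one cell also holds the scale. We can therefore fix $Q\le L^{O(1)}$, with an absolute exponent, for all scales at once.

### 4.3 Theoretical Guarantee: From One Scale to a Random Scale

We compare all scales with one family of benchmarks. Call $\varphi:\{0,\dots,N\}\to\mathbb R$ *$\lambda$-admissible* if $\varphi(0)=0$ and
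$$
\sum_{a=1}^d\Big[\sum_{t_a<\tau\le t}r_\tau(a)-\varphi(t)+\varphi(t_a)\Big]\le\lambda
\qquad\text{for all } t \text{ and all } t_1,\dots,t_d\le t. \tag{2}
$$
For $\lambda>0$, let $H(\lambda)$ be the infimum of $\varphi(N)$ over such functions. Then $H$ is nonincreasing, and the choice $\varphi(t)=t$ shows $H\le N$.

Taking $t_{a'}=t$ for all $a'\ne a$ in (2) bounds the reward of arm $a$ on any interval by the increment of $\varphi$ plus $\lambda$. It follows that any distributions $\sigma_1,\dots,\sigma_N$ over arms satisfy
$$
\sum_t\langle\sigma_t,r_t\rangle\le H(\lambda)+\lambda\Big(1+\tfrac12\sum_t\|\sigma_{t+1}-\sigma_t\|_1\Big). \tag{3}
$$
For an arm sequence, (3) follows by summing over its constant pieces. In general, draw an arm sequence by maximally coupling consecutive $\sigma_t$ and take expectations. In particular, $H(\lambda)\ge-\lambda$.

**Proposition 1.** *There is $\varepsilon=C/L$ such that, for every scale $\lambda$ and every reward sequence, the expected slot reward of $\mathscr A_\lambda$ is at least*
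$$
H(2\lambda)-(1+\varepsilon)\big[H(\lambda)-H(2\lambda)\big]
-\frac{\varepsilon}{L^3}\big[H(\lambda/L^3)-H(2\lambda)\big]
-C\Big(\lambda+\frac{L^{11}N}{\lambda}\Big).
$$

The first bracket can be linear in $N$, so this gives no useful regret bound for a single scale. However, its coefficient is almost exactly $1$. The brackets therefore cancel when $\lambda$ is drawn with probability roughly proportional to $\lambda$.

**Theorem 1.** *There is an absolute constant $c_1$ with the following property. For all $d\ge3$, $T\ge3$ and $0\le S<T$, there is a summary policy such that, on every fixed reward sequence in $[0,1]^d$,*
$$
\mathrm{Regret}(T,S)\le(d\ln T)^{c_1}\sqrt{(S+1)T}.
$$

**Corollary 1.** *Let $d\ge3$ and let rewards lie in $[0,1]$. The following hold with an absolute constant $c_2$.*

1. *(All horizons.) A single summary policy has $\mathrm{Regret}(T,0)\le(d\ln T)^{c_2}\sqrt T$ for every $T\ge3$ and every fixed reward sequence.*
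2. *(Corruption.) Suppose that $\Gamma$ rounds of a stochastic bandit are overwritten, with the rounds and values fixed in advance. The same policy has expected regret at most $(d\ln T)^{c_2}\sqrt T+2\Gamma$ with respect to the true means.*
3. *(Non-stationarity.) Suppose that reward vectors are independent across rounds, with means satisfying $\sum_t\|\mu_{t+1}-\mu_t\|_\infty\le V_T$. Given $T$ and $V_T$, some summary policy satisfies*
$$
\sum_t\max_a\mu_t(a)-\mathbb E\sum_t\mu_t(a_t)\le(d\ln T)^{c_2}\big(V_T^{1/3}T^{2/3}+\sqrt T\big).
$$

By part 2, the vulnerability to advance corruption described by Xu et al. (2021) does not extend to all summary policies once $d\ge3$. The rate $V_T^{1/3}T^{2/3}$ in part 3 is the minimax rate of Besbes et al. (2014).

## 5 Conclusion, Limitations, and Future Directions

With at least three arms, counts and totals support the optimal expected regret against oblivious adversaries, up to a factor $(d\log T)^{O(1)}$. A dialogue can improve the minimax value by at most that factor, although it may still be much easier to learn from.

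The exponent in our bound is large, so the bound says nothing at the horizons used in LLM experiments. The policy needs exact counts. We prove no high-probability bound, no bound against adaptive adversaries, and nothing for two arms. It remains open whether summary policies can attain $O(\sqrt{dT})$.

## A Omitted Proof of Lemma 1

At slot boundaries, the arms of each cell satisfy
$$
n_\alpha\equiv n_\beta,\qquad n_\gamma\equiv-2n_\alpha\pmod M,
$$
and the symbol is $n_\alpha\bmod Q$. An arm assigned to no cell has a count divisible by $M$. Both operations preserve these properties.

It suffices to compute the conditional law of the next pull, given the past, from the summary. The sum $\sum_a n_a$ gives the slot index and the number $j$ of pulls already made in the slot. If $j=0$, the notebook can be read directly. The next arm is then drawn from the play distribution or is the lead arm.

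Suppose $0<j<M$. If an unassigned arm has a count not divisible by $M$, pull it. Otherwise exactly one cell has $n_\alpha+n_\beta+n_\gamma\not\equiv0\pmod M$, and there are two cases.

If $n_\alpha\equiv n_\beta$, then either $\gamma$ is being played or a write has finished pulling $\alpha$ and $\beta$. In both situations, pull $\gamma$.

If $n_\alpha\not\equiv n_\beta$, then $\gamma$ has not been pulled in this slot. Since $M$ is odd, $-n_\gamma/2\bmod M$ is the starting residue of $n_\alpha$ and $n_\beta$. We thus recover the old notebook, the current operation, and the pulls made so far.

- In a play slot, continue with the same arm.
- In a write slot where both $\alpha$ and $\beta$ have been pulled, continue with the second of them.
- In a write slot where only the lead arm has been pulled, $s_a$ is unchanged because $a$ is not the lead arm. The law of $u$ is therefore known. Switch to the other arm with probability $\Pr(u=j\mid u\ge j)$. ∎

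## B Omitted Proof of Proposition 1

**Step 1. Notation and basic estimates.**

The full commits divide the blocks into *phases*. The commits of an arm divide the blocks into its *stages*. Each phase or stage includes the block whose commit ends it. Every stage lies within a phase. During a stage of $a$, the anchor $c$ and the weights $w_a,w_c$ are constant.

For a stage $I$ of arm $a$, let $v_I$ be the value of $v(z_a)$ during $I$, and let $\rho_I$ be its final residual. Let $D_I$ be the change in height at its commit, before truncation at $-K$.

At a full commit, $\min_a g_a\le\theta\le\max_a g_a$ and $\kappa\le\max_a\Delta_a$. Hence
$$
|\theta|\le3b,\qquad |D_I|<4b,\qquad 0\le\kappa\le4b .
$$
We also have $\eta\le v(-K)\le2\eta$ and $1\le W\le1+d/b$.

For a phase $P$, let $P^+$ be the set of arms with positive height after its commit. This set contains the anchor of $P$, whose height was at least $Z/d$. Every $a\in P^+$ had height above $-4b$ just before the commit. It therefore had no local commit in $P$, so $P$ is a stage of $a$ with $v_P\ge e^{-4}$.

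For an interval $I$ of blocks, let $\omega(I)$ be the sum of $v_{I'}$ over all stages $I'$, of all arms, that end in $I$. Put
$$
E(I)=\omega(I)+\eta|I|,\qquad E=E([B]).
$$
Every stage satisfies $v_I\le E(I)$, and every phase satisfies $E(P)\ge1$.

Let $G_a(I)$ be $1/\ell$ times the sum of $r_t(a)$ over all slots of $I$. Let $h_{i,a}$ be the increase of the fraction inside the floor in (1), from the previous reading of $a$ to its reading in line 2 of block $i$. Its numerator has three parts: the slot reward from playing $a$ in block $i$, at most $3d$ from write slots, and $L$. Define
$$
\hat G_a(I)=\sum_{i\in I}W_i\,h_{i,a}.
$$
A subscript $i$ on $W$, $p$ or $v$ refers to the play slots of block $i$. In $\hat G_c(I)$, each block uses its own anchor.

**Claim 1.** *With probability at least $1-1/T$, every arm $a$ and interval $I$ satisfy*
$$
-1\le\hat G_a(I)-G_a(I)\le1+\sum_{i\in I}\frac{4\eta}{v_{i,a}} .
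$$

We work on this event until Step 6.

**Claim 2.** *For every stage $I$ of arm $a$,*
$$
\Big|\sum_{i\in I}(h_{i,a}-h_{i,c})-\rho_I\Big|\le2,\qquad
\big|\hat G_a(I)-\hat G_c(I)-\rho_I\big|\le3d+CE(I).
$$
*For every interval $I$ contained in a stage of $a$, we have $|\hat G_a(I)-\hat G_c(I)|\le5b+CE(I)$.*

Both claims are proved at the end of this appendix. Together they give a fixed $C_1\le d^{O(1)}$ such that, at the commit of any phase $P$,
$$
g_a\le G_a(P)-\hat G_c(P)+C_1E(P)\qquad\text{for all }a\in P^+. \tag{4}
$$

Finally, let $\Theta_i$ be $\hat G_c([i])$ plus the sum of $\theta$ over full commits in blocks $1,\dots,i$. Put $\Theta=\Theta_B$, and let $\mathcal K$ be the sum of $\kappa$ over all full commits.

**Step 2. The heights dominate $H(2\lambda)$.**

Fix an arm $a$. By Claim 2, each of its stages satisfies $\hat G_a(I)-\hat G_c(I)\le g_a+CE(I)$. A local commit changes $z_a$ by at least $g_a$, and a full commit changes it by at least $g_a-\theta-1$.

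An interval $(i,i']$ of blocks consists of complete stages and at most two partial ones. Telescope the heights over the complete stages, starting from a height of at least $-K$. Apart from their $CE$ terms, the partial stages contribute at most $5b$ each and at most one term $-\theta\le3b$. With Claim 1, this gives a fixed $C_2\le d^{O(1)}$ such that
$$
G_a((i,i'])-(\Theta_{i'}-\Theta_i)-C_2E((i,i'])\le z_a+K+13b+1,
$$
where $z$ is taken after block $i'$.

Let $i(t)$ be the number of blocks completed by slot $t$, and set
$$
\varphi(t)=\ell\big(\Theta_{i(t)}+C_2E([i(t)])\big).
$$
An unfinished block has slot reward at most $2\ell$ for each arm. The left side of (2) is therefore at most
$$
\ell\big(Z+d(K+13b+3)\big)\le\ell(Z+L^5)=2\lambda,
$$
where we used $K\le b\ln T$. Thus $\varphi$ is $2\lambda$-admissible, and
$$
\ell\Theta\ge H(2\lambda)-C\ell E. \tag{5}
$$

**Step 3. The reserves are dominated by $H(\lambda)$.**

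Call slot $0$ and the last slot of each phase *endpoints*. Define $\psi$ on endpoints by $\psi(0)=0$, with increment $\hat G_c(P)+\theta+\kappa-C_1E(P)$ over each phase $P$.

If $y'_a>0$ at the end of $P$, then $a\in P^+$ and
$$
y'_a-y_a\le\Delta_a-\kappa\le g_a-\theta-\kappa .
$$
By (4), this is at most $G_a(P)$ minus the increment of $\psi$.

Let $\varphi$ be any $\lambda$-admissible function. Put $f=\psi-\varphi/\ell$, and let $t$ be an endpoint maximizing $f$. Let $t_a\le t$ be the last endpoint at which $y_a=0$, or $0$ if there is none. Summing over the phases in $(t_a,t]$ and then over arms gives
$$
Y\le\sum_a\Big[y_a(t_a)+\frac1\ell\sum_{t_a<\tau\le t}r_\tau(a)-\psi(t)+\psi(t_a)\Big]
\le X+\sum_a\big[y_a(t_a)+f(t_a)-f(t)\big].
$$
The second inequality is (2).

Since $Y>X$, some arm has $f(t)<f(t_a)+y_a(t_a)$. Maximality of $f(t)$ forces $y_a(t_a)>0$, so $t_a=0$ and $f(t)<Y$. Apply $f<Y$ at the final endpoint, where (2) gives $\varphi\le\varphi(N)+\lambda$. Taking the infimum over $\varphi$ yields
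$$
\ell(\Theta+\mathcal K)\le H(\lambda)+C\ell E+3\lambda. \tag{6}
$$

**Step 4. The reward collected.**

Let $\mathcal G$ be the total slot reward of the policy. In block $i$, the play slots earn at least $\ell\sum_a w_ah_{i,a}-2dL$, and
$$
\sum_a w_ah_{i,a}=W_ih_{i,c}+\sum_a w_a(h_{i,a}-h_{i,c}).
$$
Sum the last term stage by stage, using Claim 2 and $w_a=q_a+v_I/b$. The exploration weights contribute at least $-2E$ in total. An arm with $q_a>0$ has the whole phase as a stage. Hence
$$
\mathcal G/\ell\ge\Theta+\sum_P\langle q,g-\theta\mathbf 1\rangle-CE. \tag{7}
$$

At one full commit, write $m=z^+-y$, $m'=(z')^+-y'$ and
$$
\xi=m'-m=y+\Delta-y'.
$$
Then $\sum_a\xi_a=0$ and $\xi_a\le\kappa+1$ for every $a$. It follows that $\|\xi\|_1\le2d(\kappa+1)$ and $\langle\xi,y'\rangle\le(\kappa+1)Y$.

Let $\Psi=\langle m,y\rangle+\frac12\|m\|_2^2\in[0,Z^2]$, and let $\Psi'$ be its value after the commit. Expanding $\Delta=y'-y+\xi$ gives
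$$
\langle m,\Delta\rangle=\Psi'-\Psi-\langle\xi,y'\rangle-\tfrac12\|\xi\|_2^2
\ \ge\ \Psi'-\Psi-(Y+Cb)(\kappa+1).
$$

Now consider an arm with $m_a>0$, so that $z_a>0$. If $z'_a>0$, then $g_a-\theta\ge\Delta_a$. Otherwise $m'_a=0$, so $m_a=|\xi_a|$, and $g_a-\theta\ge\Delta_a-4b$. Therefore
$$
\langle m,g-\theta\mathbf 1\rangle\ge\langle m,\Delta\rangle-4b\|\xi\|_1 .
$$

Sum over the phases, of which there are at most $E$, and divide by $Z-Y$. Since $(Y+Cb)/(Z-Y)\le1+5/L$, inequality (7) becomes
$$
\mathcal G/\ell\ge\Theta-(1+5/L)\mathcal K-CE-CX .
$$
Combining this with (5) and (6) gives
$$
\mathcal G\ge H(2\lambda)-(1+5/L)\big[H(\lambda)-H(2\lambda)\big]-C\ell E-C\lambda. \tag{8}
$$

**Step 5. Many commits imply a large benchmark at a finer scale.**

Let $U=\sum_I v_ID_I^+$, summed over the stages of all arms. We first show that
$$
bE\le C(U+X+b\eta B). \tag{9}
$$

A local commit has $|D_I|\ge b/2$. At any full commit before the last, some due arm has $v\ge e^{-7}$, and its value of $D$ differs from the anchor's by at least $b-1$. Hence
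$$
b\,\omega([B])\le C\sum_Iv_I|D_I|+bd .
$$

To bound the downward moves, use the potential $\chi(z_a)=\int_{-\infty}^{z_a}v(x)\,dx\in[0,3X]$. A commit changes it by at most
$$
e^4v_ID_I^+-e^{-4}v_ID_I^-+8b\eta,
$$
where the last term covers truncation at $-K$. There are at most $dB$ stages. Summing gives $\sum_Iv_ID_I^-\le C(U+X+b\eta B)$, which proves (9).

Next we bound $U$ by building a comparator in hindsight. In phase $P$, start from the point mass on $c$ if $g_c\ge\theta$, and from the uniform distribution on $P^+$ otherwise. The heights in $P^+$ sum to $Z$ after the commit and to at most $Z$ before it. Thus the average of $g$ over $P^+$ is at least $\theta$. By (4), the slot reward of these distributions, divided by $\ell$, is at least
$$
\Theta+\sum_P(g_c-\theta)^+-CE .
$$

During each stage $I$ of an arm $a$ with $\rho_I>0$, also move mass $v_I/d^2$ from $c$ to $a$. This is feasible because $c$ starts with mass at least $1/d$. By Claims 1 and 2,
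$$
v_I\big(G_a(I)-G_c(I)\big)\ge v_I\rho_I-CE(I).
$$

We have $D_I=\rho_I+3d$ at a local commit and $D_I\le\rho_I+g_c-\theta$ at a full commit. So
$$
U\le\sum_Iv_I\rho_I^++d\sum_P(g_c-\theta)^++CE .
$$
The comparator therefore earns at least $\ell(\Theta+U/d^2-CE)$.

Its total $\ell_1$ movement is at most $CE$, because a full commit moves it by at most $2$ and a local commit by at most $Cv_I$. Keep it constant after the last block. Inequality (3) at $\lambda/L^3=L^3\ell$, together with (5), gives
$$
U/d^2\le\frac{H(\lambda/L^3)-H(2\lambda)}{\ell}+CL^3E .
$$

Insert this in (9). Since $b=L^4$, the term $CL^3E$ can be absorbed on the left. Using $\ell\eta B\le L^{11}N/\lambda$, we obtain
$$
\ell E\le\frac C{L^4}\big[H(\lambda/L^3)-H(2\lambda)\big]+C\lambda+\frac{CL^{11}N}{\lambda}. \tag{10}
$$

**Step 6. Conclusion.**

Inequalities (8) and (10) give the stated lower bound on the event of Claim 1. That bound is deterministic and at most $N$, while $\mathcal G\ge0$ always. Taking expectations therefore loses at most $N/T\le1$. ∎

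**Proof of Claim 1.** Let $\nu=L/(2\ell)$. Since $w_a\ge\eta/b=L/\ell$ and $W\le2$, we have $p_a\ge\nu$. For a play slot $t$, set
$$
\zeta_t=r_t(a)\Big(\frac{\mathbb 1\{a\text{ is drawn}\}}{p_a}-1\Big).
$$
Given the past, $\zeta_t$ has mean zero and second moment at most $1/p_a$. Also $|\nu\zeta_t|\le1$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ shows that $\exp(\pm\nu\zeta_t-\nu^2/p_a)$ has conditional mean at most $1$.

By Markov's inequality, except with probability $2e^{-L/2}$, the sum over the play slots of $I$ satisfies
$$
\frac1\ell\Big|\sum_t\zeta_t\Big|\le1+\sum_{i\in I}\frac{L}{2\ell p_{i,a}} .
$$
A union bound over arms and intervals costs at most $2dT^2e^{-L/2}\le1/T$.

The remaining contribution of block $i$ to $\hat G_a-G_a$ lies between $L/(\ell p_{i,a})-3d/\ell$ and $(L+3d)/(\ell p_{i,a})$. The claim follows from $L\ge6d$ and $2L/(\ell p_{i,a})\le4\eta/v_{i,a}$. ∎

**Proof of Claim 2.** Claim 1 for a single block gives $0\le h_{i,a}\le7$. Each credit therefore equals the actual difference of the floors in (1), with no wraparound.

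Fix a stage of $a$, and let $\tilde\rho_i$ be the sum of $h_{\cdot,a}-h_{\cdot,c}$ from its start through block $i$. Neither $a$ nor $c$ is reread in line 5 before the stage ends, so their credits telescope. Thus $\tilde\rho_i$ is within $2$ of the residual computed in line 3. This proves the first inequality and gives $|\tilde\rho_i|\le2b$.

Only local commits occur before the last block of the stage. For those blocks, $|W_{i+1}-W_i|\le e^3\omega(\{i\})/b$. For an interval $I=(i_0,i_1]$ within the stage, summation by parts gives
$$
\hat G_a(I)-\hat G_c(I)=W_{i_1}\tilde\rho_{i_1}-W_{i_0+1}\tilde\rho_{i_0}-\sum_{i_0<i<i_1}(W_{i+1}-W_i)\tilde\rho_i .
$$
In absolute value, the sum is at most $CE(I)$ and the two boundary terms total at most $5b$. If $I$ is the whole stage, then $\tilde\rho_{i_0}=0$ and $|W_{i_1}\tilde\rho_{i_1}-\rho_I|\le2d+2\le3d$. ∎

## C Omitted Proofs of Theorem 1 and Corollary 1

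**Proof of Theorem 1.**

**Step 1. Choosing the scale.** If $N<16L^{12}(S+1)$, then $T\le17ML^{12}(S+1)$, and the trivial regret bound $T$ suffices.

Otherwise, put $\lambda_j=2^jL^{12}$ and choose $J\ge0$ with
$$
L^6\sqrt{N/(S+1)}\le\lambda_J\le2L^6\sqrt{N/(S+1)} .
$$
Then $2\lambda_J\le N$. By the choice of $L$, we also have $\varepsilon\le1/3$, $2\varepsilon J\le1$ and $J+1\le L$.

In the first slot, write a random $j\in\{0,\dots,J\}$ with probability $\pi_j\propto(\frac12+\varepsilon)^{J-j}$. Then run $\mathscr A_{\lambda_j}$. By Lemma 1, this defines a summary policy. Note that $\pi_j\le e\lambda_j/\lambda_J$.

**Step 2. Telescoping.** For integers $j\le J+1$, let $F_j=H(\lambda_j)-H(2\lambda_J)$. Then $0\le F_j\le2N$ and $F_{J+1}=0$. Write $L^3=2^k$. By Proposition 1, the expected slot reward is at least
$$
H(2\lambda_J)+\sum_{j=0}^J\pi_j\big[2F_{j+1}-(1+\varepsilon)F_j-\varepsilon2^{-k}F_{j-k}\big]
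-C\Big(\lambda_J+\frac{L^{12}N}{\lambda_J}\Big).
$$

Set $\pi_j=0$ for $j>J$. For $1\le j\le J$, the coefficient of $F_j$ is
$$
2\pi_{j-1}-(1+\varepsilon)\pi_j-\varepsilon2^{-k}\pi_{j+k}\ge0,
$$
because $2\pi_{j-1}=(1+2\varepsilon)\pi_j$ and $\pi_{j+k}\le2^k\pi_j$.

The coefficients of the $F_j$ with $j\le0$ have total absolute value at most $(1+3\varepsilon)\pi_0$. These terms cost at most $4N\pi_0\le4eL^{12}N/\lambda_J$. The expected slot reward is therefore at least
$$
H(2\lambda_J)-C\Big(\lambda_J+\frac{L^{12}N}{\lambda_J}\Big).
$$

**Step 3. Returning to rounds.** Take any arm sequence with at most $S$ switches, and hold it at its first arm within each slot. This adds no switches and loses at most $MS$ reward. The rounds outside the $N$ slots account for at most $M(d+2)$. By (3),
$$
\mathrm{Regret}(T,S)\le CM\Big((S+1)\lambda_J+\frac{L^{12}N}{\lambda_J}\Big)\le CL^6\sqrt{M(S+1)T}.
$$
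Since $M\le L^{O(1)}$ and $L\le2d^{c_0}\ln T$, the theorem follows. ∎

**Proof of Corollary 1.**

*Part 1.* Pull arm $1$ in the first four rounds. For $k\ge2$, treat rounds $(2^k,2^{k+1}]$ as an epoch. The summary determines the current epoch. Let $M_k$ be the slot length for horizon $2^k$, and let $t_k$ be the first multiple of $M_k$ that is at least $2^k+dM_k$.

Until $t_k$ or the end of the epoch, pull the first arm whose count is not divisible by $M_k$, or arm $1$ if there is none. At time $t_k$, all counts are divisible by $M_k$, so they encode a blank notebook.

For the rest of the epoch, run the policy of Theorem 1 with horizon $2^k$ and $S=0$, counting slots from $t_k$. Its analysis uses only increments between readings, so the initial totals are irrelevant. Its bound also holds on every prefix, since later rewards can be set to zero. Each epoch thus costs at most $(d+1)M_k+(d\ln 2^k)^{c_1}2^{k/2}$. Summing over $2^k<T$ proves the bound.

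*Part 2.* Condition on the corrupted reward table, apply part 1 against the arm with the best true mean, and take expectations. Each overwritten round changes the regret by at most $2$.

*Part 3.* We may assume $V_T\le T$. Let $S+1=\max\{1,\lceil V_T^{2/3}T^{1/3}\rceil\}$, and split time into $S+1$ intervals of length at most $2T/(S+1)$. The sequence that uses the best arm at the start of each interval loses at most $4TV_T/(S+1)$ against the best arm of each round. Condition on the reward table, apply Theorem 1 against this sequence, and take expectations. ∎
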